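\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\val}{\mathrm{val}}

\title{Optimal Adaptivity Trade-offs for Causal Graph Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm for causal graph discovery is $r$-adaptive if it performs its interventions in $r$ batches.
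For a causal graph with $n$ nodes and verification number $\nu_1$, Choo and Shiragur showed that $O(r\, n^{1/r} \nu_1)$ atomic interventions suffice when $r \le \log n$, and that this is optimal when $\nu_1 = 1$.
We determine the optimal bound for every value of the verification number.
Our deterministic polynomial time algorithm uses $O(r\, n^{1/r} \nu_1^{1-1/r})$ atomic interventions when $r \le \log(n/\nu_1)$, and $O(\nu_1 \log(n/\nu_1))$ when more rounds are available.
A matching lower bound holds even for randomized algorithms.
For interventions on up to $k$ nodes and every $r \ge 2$, we determine both the deterministic and the randomized complexity up to absolute constants, as functions of $n$, $r$, $k$ and the verification number.
In particular, the $O(\log n \cdot \log k)$ approximation known for fully adaptive search improves to $O(\log n)$, which is optimal for deterministic algorithms for every $k \le n/2$.
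\end{abstract}

\section{Introduction}

Observational data identify a causal directed acyclic graph (DAG) only up to Markov equivalence.
The remaining edge directions can be learned by interventions, which consume two resources: the experiments themselves, and the time spent waiting for one batch of results before the next batch can be planned.
The first is commonly measured against the \emph{verification number} $\nu_k(G^*)$.
This is the least number of interventions on at most $k$ nodes that would orient the true DAG $G^*$ if they were chosen with knowledge of $G^*$ \cite{SMG20,CSB22}.

Choo and Shiragur \cite{CS23} initiated the study of the trade-off between the two resources.
For $r \le \log n$ rounds, their algorithm uses $\cO(r\, n^{1/r} \nu_1(G^*))$ interventions when $k=1$, and $\cO(r\, n^{1/r} \log k \cdot \nu_k(G^*))$ when $k>1$.
Their lower bound is proved on a path, where $\nu_1(G^*)=1$.
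It leaves open whether the factor $n^{1/r}$ is needed for graphs that are harder to verify, and whether the overhead for limited adaptivity must be multiplied by $\log k$.
We show that the answer to both questions is no, and we find the correct bounds.

\paragraph{Problem setup}
The input is the essential graph $\cE(G^*)$ of an unknown DAG $G^*$ on $n$ nodes, together with integers $r \ge 1$ and $1 \le k \le n$.
An \emph{intervention} is a set of at most $k$ vertices, and it is \emph{atomic} if it has one vertex.
An \emph{$r$-adaptive} algorithm chooses sets of interventions $\cI_1, \ldots, \cI_r$ in turn, and sees the interventional essential graph after each set.
It must end with $\cE_{\cI_1 \cup \dots \cup \cI_r}(G^*) = G^*$, and its cost is $\sum_i |\cI_i|$.
A randomized algorithm must always be correct, and its cost is the expectation for a DAG fixed in advance.
We abbreviate $\nu_k = \nu_k(G^*)$ and exclude the trivial case $\nu_k = 0$.

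\subsection{Contributions}

As in \cite{CS23}, we assume causal sufficiency, faithfulness and infinitely many samples.
Our bounds are stated in terms of the function
\[
\Phi_r(x) = \rho \cdot \bar{x}^{1/\rho},
\qquad \text{where } \bar{x} = \max\{x,4\} \text{ and } \rho = \min\{r, \lceil \log \bar{x} \rceil\}.
\]
It is of order $r\,\bar{x}^{1/r}$ for $r \le \log \bar{x}$, and of order $\log \bar{x}$ for larger $r$.
Changing $x$ by a constant factor changes $\Phi_r(x)$ by at most a constant factor, uniformly in $r$.
In this notation, the main theorem of \cite{CS23} is the bound $\cO(\nu_1 \Phi_r(n))$.
We replace $n$ by $n/\nu_1$.

\begin{theorem}[Atomic upper bound]
\label{thm:atomic-upper}
For every $r \ge 1$, there is a deterministic polynomial time $r$-adaptive algorithm (Algorithm~\ref{alg:atomic}) that recovers $G^*$ from $\cE(G^*)$ with $\cO(\nu_1 \cdot \Phi_r(n/\nu_1))$ atomic interventions.
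\end{theorem}

For constant $r$ this saves a factor $\nu_1^{1/r}$.
For example, with two rounds and $\nu_1 = \sqrt{n}$, the earlier guarantee is the trivial $\cO(n)$ and ours is $\cO(n^{3/4})$.
The new bound is optimal at every value of $\nu_1$.

\begin{theorem}[Atomic worst case]
\label{thm:atomic-lower}
For all integers $r, \nu \ge 1$ and $n \ge 2\nu$, there is an essential graph on $n$ nodes, all of whose DAGs have $\nu_1 = \nu$, on which every randomized $r$-adaptive algorithm needs $\Omega(\nu \cdot \Phi_r(n/\nu))$ atomic interventions in the worst case.
\end{theorem}

For bounded size interventions, the price of intervening on several nodes at once is additive, and randomization reduces it.

\begin{theorem}[Bounded upper bound]
\label{thm:bounded-upper}
For all $r \ge 2$ and $k \ge 1$, there are polynomial time $r$-adaptive algorithms that recover $G^*$ from $\cE(G^*)$ with the following numbers of interventions of size at most $k$:
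\begin{align}
\text{deterministic:} &\qquad \cO\left( \nu_k \cdot \Phi_r\Big(\frac{n}{k\nu_k}\Big) + \frac{\nu_k \log k}{\log (2\nu_k)} \right), \label{eq:det}\\
\text{randomized:} &\qquad \cO\left( \nu_k \cdot \Phi_r\Big(\frac{n}{k\nu_k}\Big) + \log\log (4k) \right). \label{eq:rand}
\end{align}
\end{theorem}

\begin{theorem}[Bounded worst case]
\label{thm:bounded-lower}
Let $r,k,\nu \ge 1$ and $n \ge 2k\nu$.
For each of \eqref{eq:det} and \eqref{eq:rand}, there is an essential graph on $n$ nodes, all of whose DAGs have $\nu_k = \nu$, on which every $r$-adaptive algorithm of the corresponding type has worst case cost at least an absolute constant times the displayed expression.
\end{theorem}

\paragraph{Remark}
These results improve the known guarantees even when the number of rounds is unrestricted; see Table~\ref{tab:comparison}.
For $r \ge \log n$, the bound \eqref{eq:det} is $\cO(\nu_k \log n)$.
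This removes the factor $\log k$ from the bound of Choo, Shiragur and Bhattacharyya \cite{CSB22}.
Theorem~\ref{thm:bounded-lower} with $\nu = 1$ shows that no deterministic algorithm has a better ratio for any $k \le n/2$.

\begin{table}[htb]
\centering
\begin{tabular}{llll}
\toprule
Size & Rounds & Previous bound & This paper\\
\midrule
$1$ & constant $r$ & $\nu_1\, n^{1/r}$ \ \cite{CS23} & $\nu_1 (n/\nu_1)^{1/r}$\\[2pt]
$1$ & unrestricted & $\nu_1 \log n$ \ \cite{CSB22} & $\nu_1 \log (n/\nu_1)$\\[2pt]
$k>1$ & constant $r \ge 2$ & $\nu_k\, n^{1/r} \log k$ \ \cite{CS23} & $\nu_k \big( (\frac{n}{k\nu_k})^{1/r} + \frac{\log k}{\log (2\nu_k)} \big)$\\[4pt]
$k>1$ & unrestricted & $\nu_k \log n \log k$ \ \cite{CSB22} & $\nu_k \big( \log \frac{n}{k\nu_k} + \frac{\log k}{\log (2\nu_k)} \big)$\\
\bottomrule
\end{tabular}
\caption{Deterministic bounds for $n \ge 2k\nu_k$, up to constant factors. All bounds in the last column are tight.}
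\label{tab:comparison}
\end{table}

\subsection{Outline}

Section~\ref{sec:prelims} contains preliminaries and related work.
Section~\ref{sec:warmup} treats forests and explains what goes wrong in the presence of large cliques.
Section~\ref{sec:general} proves Theorem~\ref{thm:atomic-upper}, and Section~\ref{sec:conclusion} lists open questions.
The appendices contain a dynamic program needed for the running time, the bounded size algorithms, and the lower bounds.

\section{Preliminaries}
\label{sec:prelims}

Logarithms are to base 2, we write $x^+ = \max\{x,0\}$, and all constants hidden in asymptotic notation are absolute.

\subsection{Graph notations}

For a graph $U$ and a vertex set $X$, we write $U[X]$ for the induced subgraph and $U-X$ for the graph with $X$ deleted.
Cliques and connected components are identified with their vertex sets.
A set \emph{cuts} an edge if it contains exactly one endpoint.

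In a DAG $D$, the parent set of $v$ is $\pa_D(v)$ and the \emph{family} of $v$ is $\fa_D(v) = \pa_D(v) \cup \{v\}$.
Distinct vertices have distinct families.
An arc $x \to y$ is \emph{covered} if $\pa_D(y) = \fa_D(x)$.
A DAG $D$ totally orders each nonempty clique $Q$.
We denote the last vertex by $\last_D(Q)$, so that $Q \subseteq \fa_D(\last_D(Q))$.

\subsection{Chordal graphs}

Throughout, an \emph{orientation} of an undirected graph $U$ means an acyclic orientation without v-structures, that is, one in which every family is a clique.
A graph has such an orientation exactly when it is chordal.
In that case an orientation and all maximal cliques can be found in polynomial time \cite{BP93}.

\begin{definition}[Surplus and pivots]
The \emph{surplus} $s(U)$ of a chordal graph $U$ is its number of vertices minus its number of maximal cliques.
A vertex $v$ is a \emph{pivot} of an orientation $D$ if $\fa_D(v)$ is not a maximal clique.
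\end{definition}

The next lemma collects standard facts; compare \cite{PSS22}.

\begin{lemma}
\label{lem:basic}
Let $D$ be an orientation of $U$.
\begin{enumerate}
\item[(a)] $D$ has exactly $s(U)$ pivots.
\item[(b)] A vertex is a pivot if and only if it is the tail of a covered arc.
\item[(c)] Every vertex $u \ne v$ that is connected to $v$ in $U - \pa_D(v)$ is a descendant of $v$ in $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each maximal clique is the family of exactly one vertex, namely its last one.

(b) The tail of a covered arc is clearly a pivot.
Conversely, let $x$ be a pivot.
Among the vertices that extend the clique $\fa_D(x)$, let $y$ be the first in a topological order.
Then $x \to y$, so $\fa_D(x) \subseteq \pa_D(y)$.
Any further parent of $y$ would be an earlier vertex extending $\fa_D(x)$.

(c) A shortest path from $v$ to $u$ in $U - \pa_D(v)$ starts with an arc out of $v$.
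It has no chord and $D$ has no v-structure, so all its arcs point forward.
\end{proof}

We will fix a \emph{reference orientation} $R$ of $U$ with a topological order $\prec$.
Its \emph{elimination forest} $T$ (see \cite{Liu90}) is the rooted forest on $V(U)$ in which each $v$ with $\pa_R(v) \neq \emptyset$ hangs below $\pi(v) = \last_R(\pa_R(v))$.
Let $T_v$ be the vertex set of the subtree rooted at $v$.
Edges of $T$ are edges of $U$, and the following properties hold.
\begin{enumerate}
\item[(T1)] $\pa_R(c) \subseteq \fa_R(\pi(c))$ for every non-root $c$.
\item[(T2)] If $u \in \pa_R(z)$, then $z \in T_u$. Moreover, $u \in \pa_R(c)$ for every $c$ with $z \in T_c$ and $u \notin T_c$.
\end{enumerate}
Property (T1) holds because $\pa_R(c)$ is a clique, and (T2) follows by applying (T1) repeatedly on the way up from $z$.

\subsection{Causal graph basics}

A DAG is \emph{consistent} with a set of interventions $\cI$ if it has the same skeleton and v-structures as $G^*$, and agrees with $G^*$ on every edge cut by a member of $\cI$.
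This is interventional Markov equivalence, with observational data included \cite{HB12}.
The interventional essential graph $\cE_{\cI}(G^*)$ directs exactly those edges on which all consistent DAGs agree.
Its \emph{chain components} are the connected components of its undirected part.

\begin{theorem}[\cite{HB12}]
\label{thm:hb}
The graph $\cE_{\cI}(G^*)$ has no partially directed cycle and no induced subgraph $a \to b - c$, and its chain components are chordal.
The consistent DAGs are exactly those obtained by independently choosing an orientation of each chain component.
\end{theorem}

The \emph{residual graph} consists of the undirected edges of $\cE_{\cI}(G^*)$ and their endpoints.
By Theorem~\ref{thm:hb}, the consistent DAGs correspond to the orientations of the residual graph.
We may therefore analyze each round as if the current residual graph $U$ were the whole essential graph.
We write $U'$ for the residual graph after the round.

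\begin{lemma}
\label{lem:components}
For each component $H$ of $U'$, there is a possibly empty clique $P_H \subseteq V(U) \setminus H$ such that every orientation $D$ of $U$ consistent with the round satisfies
\begin{equation}
\label{eq:parents}
\pa_D(v) \setminus H = P_H \qquad \text{for all } v \in H.
\end{equation}
A vertex of $H$ with no $D$-parent in $H$ is a pivot of $D$.
Moreover, $U'$ has at most $s(U)$ components, and $s(U') \le s(U)$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:hb}, if $a \to b - c$ occurs in the interventional essential graph, then so does $a \to c$.
As $H$ is connected, this gives \eqref{eq:parents}.
If a vertex of $H$ extends the clique $\fa_D(v) \cap H$, then by \eqref{eq:parents} it extends $\fa_D(v)$.
So pivots of $D[H]$ are pivots of $D$, and $s(U') \le s(U)$.
A vertex with no parent in $H$ has a neighbor in $H$, and is thus a pivot of $D[H]$.
Each component contains such a vertex.
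\end{proof}

A set $\cI$ is \emph{verifying} if $\cE_{\cI}(G^*) = G^*$.
Thus $\nu_k$ is the least size of a verifying set whose interventions have size at most $k$.
It can be estimated from the essential graph alone.

\begin{theorem}[\cite{PSS22,CSB22}]
\label{thm:verification}
Let $s$ be the surplus of the residual graph of $\cE(G^*)$.
Then $s/2 \le \nu_1 \le s$ and $\lceil \nu_1/k \rceil \le \nu_k \le \lceil \nu_1/k \rceil + 1$.
A set of interventions is verifying if and only if it cuts every covered arc of $G^*$ that is undirected in $\cE(G^*)$.
\end{theorem}

\subsection{Related work}

\paragraph{Non-adaptive search}
With one round, every undirected edge has to be cut.
This connects the problem to separating systems \cite{Kat66,SKDV15} and to graph coloring \cite{HB14,KDV17}.
We use a standard construction from this literature as Lemma~\ref{lem:labelling}.

\paragraph{Adaptive search}
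Squires et al.\ \cite{SMG20} compared search with verification and gave an algorithm for a subclass of chordal graphs.
Porwal, Srivastava and Sinha \cite{PSS22} proved the relation between $\nu_1$ and the surplus quoted above.
The closest earlier results, and the best for general graphs that we know of, are those of \cite{CSB22} and \cite{CS23} in Table~\ref{tab:comparison}.
Both algorithms intervene on entire separating cliques.
Shanmugam et al.\ \cite{SKDV15} showed that deterministic adaptive algorithms need a separating system on a clique.
Hu, Li and Vetta \cite{HLV14} showed that $\Theta(\log\log n)$ randomized interventions are necessary and sufficient when their size is unrestricted.
The lower bounds for the additive terms in Theorem~\ref{thm:bounded-lower} are essentially due to these two papers, and our randomized algorithm borrows from \cite{HLV14} the idea of breaking cliques with a random set.

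\paragraph{Tools}
We keep the tree partitioning step of \cite{CS23}, but apply it to an elimination forest.
Our use of leave-one-out counting follows the style of sampling lemmas in geometric optimization \cite{Cla95,GW01}.
Our dynamic program is a variant of the clique-picking recursion of Wien\"obst, Bannach and Li\'skiewicz \cite{WBL21}.

\section{Warmup: Forests}
\label{sec:warmup}

The following is the balanced partitioning of \cite{CS23}, stated for forests.

\begin{lemma}
\label{lem:partition}
Given a rooted forest on $N$ vertices and an integer $L \ge 1$, one can find in polynomial time at most $L$ vertices whose removal leaves components of size at most $N/L$.
\end{lemma}
\begin{proof}
Repeatedly select a lowest vertex whose remaining subtree has more than $N/L$ vertices, and discard that subtree.
This can happen at most $L$ times.
\end{proof}

Suppose that the residual graph is a forest on $N$ vertices.
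Its surplus $s$ is its number of trees.
For an integer $t \ge 1$, apply Lemma~\ref{lem:partition} to the whole forest with $L = ts$, and intervene on the selected vertices.
An orientation of a tree is determined by its source, so in each tree only the piece containing the source can keep undirected edges.
At most $s \cdot N/(ts) = N/t$ vertices remain.
Thus $ts$ interventions shrink the residual graph by a factor $t$.
With $t \approx (n/s)^{1/r}$, about $ts$ vertices are left after $r-1$ rounds, and we can afford to intervene on all of them.

We want the same shrinkage at the same price on every chordal graph.
To see the difficulty, take a clique $Q$ of size $j$ and many pairwise non-adjacent vertices joined to all of $Q$.
Suppose that $Q$ comes first in the true DAG, and that $x$ is its last vertex.
All arcs from $x$ to the attached vertices are covered, so they stay undirected even if we intervene on all of $Q \setminus \{x\}$.
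A $j$-tree has surplus $j$ and can contain arbitrarily many disjoint copies of this configuration, so we cannot intervene on all such cliques in full.
We have to decide in advance which of their vertices are worth an intervention.

\section{Full generality}
\label{sec:general}

Our main technical result says that the behavior of forests persists, up to constants.

\begin{lemma}[One round]
\label{lem:round}
Let $U$ be a residual graph with $N$ vertices and surplus $s \ge 1$, and let $t \ge 1$ be an integer.
One can compute in polynomial time a set $A \subseteq V(U)$ with $|A| \le 9ts$ that has the following property.
For every true orientation and every set of interventions performed in the round, the components of $U'$ that are disjoint from $A$ have at most $11N/t$ vertices in total.
\end{lemma}

Fix $U$, $N$, $s$, $t$, and a reference orientation $R$ with order $\prec$ and elimination forest $T$.
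The proof has three steps.
First, we show that what remains after a round agrees with $R$ outside $2s$ vertices.
This will let us partition $T$ as in the warmup, with cliques like $Q$ above as the only obstacle.
Second, we show that if the orientation is random, then $t$ independent samples of it suffice to guard each such clique with failure probability $\cO(1/t)$.
Third, we use the minimax theorem to guard the cliques in the worst case.

\subsection{Comparing with the reference orientation}

\begin{definition}[Marked orientation]
A \emph{marked orientation} $(D,M)$ is obtained from an orientation $D$ of $U$ by selecting one covered arc out of each pivot, and letting $M$ be the set of endpoints of the selected arcs.
It \emph{exposes} a nonempty clique $Q$ \emph{against} a set $A$ if $\last_D(Q) \in M \setminus A$.
\end{definition}

By Lemma~\ref{lem:basic}, $M$ contains all pivots and $|M| \le 2s$.
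The selected arcs play the role of the clique blocks of \cite{PSS22}.

For a component $H$ of $U'$ with $P_H \neq \emptyset$, let $p_H = \last_R(P_H)$ and $X_H = \{v \in H : v \prec p_H\}$.
If $P_H = \emptyset$, then $p_H$ is undefined and $X_H = \emptyset$.

\begin{lemma}
\label{lem:align}
After any round, one can compute in polynomial time a marked orientation $(D,M)$ of $U$, with $D$ consistent with the round, such that every component $H$ of $U'$ satisfies
\[
X_H \subseteq M \qquad \text{and} \qquad \pa_D(v) = \pa_R(v) \ \text{ for all } v \in H \setminus M.
\]
\end{lemma}
\begin{proof}
Let $D$ be the consistent orientation that agrees with $R$ inside each component of $U'$.
It exists by Theorem~\ref{thm:hb}.
The set $X_H$ is a clique, since it lies in $\pa_R(p_H)$, and it is an initial segment of $H$ under $\prec$.
Write it as $x_1 \prec \dots \prec x_j$.
By \eqref{eq:parents}, $\pa_D(x_i) = P_H \cup \{x_1, \ldots, x_{i-1}\}$, so each arc $x_i \to x_{i+1}$ is covered.
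Select these arcs, and select arbitrary covered arcs at all other pivots.
As $x_1$ is a pivot by Lemma~\ref{lem:components}, we have $X_H \subseteq M$ even when $j=1$.

Now let $v \in H \setminus M$.
Since $v \notin X_H$, we have $P_H \subseteq \pa_R(v)$, and hence $\fa_D(v) \subseteq \fa_R(v)$.
Since $v$ is not a pivot of $D$, the clique $\fa_D(v)$ is maximal, and equality follows.
\end{proof}

\subsection{Guarding cliques by sampling}

For a list $\cS$ of marked orientations $(D_i,M_i)$, let $B(\cS)$ consist of the vertices in $\bigcup_i M_i$ together with all vertices that have at least three different parent sets among the $D_i$.
When $U$ is a tree, a vertex of the second kind is a source or a branching point of the subtree spanned by the sources, so there are few such vertices.
A similar bound holds in every chordal graph.

\begin{lemma}
\label{lem:branching}
If $\cS$ has $t$ members, then $|B(\cS)| \le 4ts$.
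\end{lemma}
\begin{proof}
Define $\tau_i(v) = \last_R(\fa_{D_i}(v))$.
Then $\fa_{D_i}(v) \subseteq \fa_R(\tau_i(v))$, and $\tau_i(v) \in T_v$ by (T2).
If $v$ is not a pivot of $D_i$, the inclusion is an equality.
So on the non-pivots of $D_i$, the map $\tau_i$ is injective and determines the parent sets.

Let $\Gamma$ be the simple digraph that has an arc $(v,p)$ whenever $p = \tau_i(v) \neq v$ for some $i$ such that $v$ is not a pivot of $D_i$.
Write $d_{\mathrm{in}}$ and $d_{\mathrm{out}}$ for its degrees.
A vertex of $B(\cS) \setminus \bigcup_i M_i$ is never a pivot and has three different images under the $\tau_i$, so its out-degree is at least $2$.
As $|\bigcup_i M_i| \le 2ts$, it suffices to prove that $\sum_v (d_{\mathrm{out}}(v)-1)^+ \le 2ts$.

\medskip\noindent\textbf{In-degrees.}
For every $i$ and every pivot $z$ of $D_i$, attach a new leaf to $T$ below $\tau_i(z)$ and label it $\fa_{D_i}(z)$.
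Label each old vertex $c$ with $\pa_R(c)$.
Let $F$ be the forest formed by the $ts$ new leaves and their ancestors.
We claim that for every arc $(v,p)$ of $\Gamma$, the vertex $p$ has a child in $F$ with label $\fa_R(p) \setminus \{v\}$.

Suppose that the arc comes from $D_i$, and put $C = \fa_R(p) = \fa_{D_i}(v)$.
Let $u = \last_{D_i}(C \setminus \{v\})$ and $w = \tau_i(u)$.
Then $u \to v$ in $D_i$, and
\begin{equation}
\label{eq:chain}
p \in C \setminus \{v\} \subseteq \fa_{D_i}(u) \subseteq \fa_R(w).
\end{equation}

\emph{Case $w = p$.}
Since $v \notin \fa_{D_i}(u)$, \eqref{eq:chain} gives $\fa_{D_i}(u) = C \setminus \{v\}$.
So $u$ is a pivot of $D_i$, and its leaf is the required child.

\emph{Case $w \ne p$.}
By \eqref{eq:chain} and (T2), $w \in T_c$ for some child $c$ of $p$ in $T$.
All of $T_c$ comes after $p$ under $\prec$, so $T_c \cap C = \emptyset$.
In particular $w \neq u$, and thus $w \to u \to v$ in $D_i$.
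By \eqref{eq:chain}, (T2) and (T1), we have $C \setminus \{v\} \subseteq \pa_R(c) \subseteq C$.
If $v$ were in $\pa_R(c)$, then the edge $vc$ and the tree path from $c$ to $w$ would connect $v$ to $w$ while avoiding $\pa_{D_i}(v)$.
Lemma~\ref{lem:basic}(c) would then make $w$ a descendant of $v$ in $D_i$, which is impossible.
So $c$ has label $C \setminus \{v\}$.
To see that $c$ belongs to $F$, note that $\tau_i$ maps $T_c \cup \{u\}$ into the smaller set $T_c$.
Since $\tau_i$ is injective on non-pivots, it maps some pivot into $T_c$.
This proves the claim.

Different arcs into $p$ give different labels, so $d_{\mathrm{in}}(p)$ is at most the number of children of $p$ in $F$.
Since $F$ has $ts$ leaves, $\sum_p (d_{\mathrm{in}}(p)-1)^+ \le ts$.

\medskip\noindent\textbf{Out-degrees.}
Suppose that $p$ has an incoming arc $(v,p)$, coming from $D_i$, and no outgoing arc.
Then $p$ is a pivot of $D_i$, since otherwise $\tau_i(p) = p = \tau_i(v)$ would contradict injectivity.
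So there are at most $ts$ such vertices $p$.
Counting the arcs of $\Gamma$ in two ways gives
\[
\sum_v (d_{\mathrm{out}}(v)-1)^+
= \sum_p (d_{\mathrm{in}}(p)-1)^+ + |\{p : d_{\mathrm{in}}(p) \ge 1\}| - |\{v : d_{\mathrm{out}}(v) \ge 1\}|
\le 2ts. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:leave-one-out}
Let $Q$ be a nonempty clique and let $(D_0,M_0), \ldots, (D_t,M_t)$ be marked orientations.
Let $\cS_{-i}$ be this list with its $i$-th member omitted.
There are at most four indices $i$ such that $(D_i,M_i)$ exposes $Q$ against $B(\cS_{-i})$.
\end{lemma}
\begin{proof}
Let $J$ be the set of such indices and $h = |J|$.
For $i \in J$, put $x_i = \last_{D_i}(Q)$.
For distinct $i,j \in J$, we have $x_j \in M_j \subseteq B(\cS_{-i})$ and $x_i \notin B(\cS_{-i})$.
So $X = \{x_i : i \in J\}$ is a clique of size $h$, and $D_i$ orders it with $x_i$ last.

We count the distinct pairs $(x,Y)$ such that $x \in X$ and $Y = X \setminus \fa_{D_i}(x) \neq \emptyset$ for some $i \in J$.
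A pair with $x = x_j$ must come from an index $i \neq j$.
Since $x_j \notin B(\cS_{-j})$, the vertex $x_j$ has at most two parent sets over these indices.
So there are at most $2h$ pairs.

On the other hand, fix $d \in \{1, \ldots, h-1\}$.
Every $i \in J$ produces a pair with $|Y| = d$, and this pair has $x_i \in Y$.
Each such pair is therefore produced by at most $d$ indices, and there are at least $h/d$ of them.
It follows that $1 + \frac12 + \dots + \frac{1}{h-1} \le 2$, which forces $h \le 4$.
\end{proof}

\subsection{Guarding cliques in the worst case}

\begin{lemma}
\label{lem:guard}
Let $\cQ$ be a list of nonempty cliques of $U$ with nonnegative integer weights $w(Q)$ of total $W$.
One can compute in polynomial time a set $A$ with $|A| \le 8ts$ such that, for every marked orientation, the cliques of $\cQ$ exposed against $A$ have total weight at most $8W/t$.
\end{lemma}
\begin{proof}
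Consider the finite zero-sum game in which one player picks a set of at most $4ts$ vertices and the other picks a marked orientation.
The first player pays the total weight of the exposed cliques.
Against any mixed strategy of the second player, the first can draw a list $\cS$ of $t$ independent samples from that strategy and play $B(\cS)$.
This is allowed by Lemma~\ref{lem:branching}.
The samples and the second player's actual choice are $t+1$ exchangeable random variables.
By Lemma~\ref{lem:leave-one-out}, each clique is thus exposed with probability at most $4/(t+1)$.

By the minimax theorem, the first player has a mixed strategy that pays at most $4W/t$ in expectation against every marked orientation.
Let $y_v$ be the probability that this strategy picks a set containing $v$.
Then $y \in [0,1]^{V(U)}$ satisfies the linear constraints
\begin{equation}
\label{eq:lp}
\sum_v y_v \le 4ts, \qquad
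\ell(y;D,M) := \sum_{\substack{Q \in \cQ\\ \last_D(Q) \in M}} w(Q) \big(1 - y_{\last_D(Q)}\big) \le \frac{4W}{t}
\quad \text{for all } (D,M).
\end{equation}
Lemma~\ref{lem:separation} in the appendix maximizes $\ell(y;D,M)$ over $(D,M)$ in polynomial time.
With this separation oracle, the ellipsoid method \cite{GLS88} finds a solution $y$ of \eqref{eq:lp} in polynomial time.
Take $A = \{v : y_v \ge 1/2\}$, so that $|A| \le 8ts$.
A clique $Q$ exposed against $A$ contributes at least $w(Q)/2$ to $\ell(y;D,M)$, which gives the weight bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Apply Lemma~\ref{lem:partition} to $T$ with $L = ts$ to obtain a set $A_1$.
Call the components of $T - A_1$ \emph{pieces}; each has at most $N/(ts)$ vertices.
For each piece $Y$ whose top vertex $z$ is not a root of $T$, put the clique $Q_Y = \pa_R(z)$ in a list $\cQ$ with weight $|Y|$.
The total weight is at most $N$.
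Let $A_2$ be the set that Lemma~\ref{lem:guard} gives for this list, and let $A = A_1 \cup A_2$.
Then $|A| \le 9ts$.

Consider any outcome of the round, and take $(D,M)$ from Lemma~\ref{lem:align}.
Call a piece \emph{exceptional} if it contains a vertex of $M$ or one of the vertices $p_H$.
By Lemma~\ref{lem:components} there are at most $3s$ exceptional pieces, so they cover at most $3N/t$ vertices.

Let $Y$ be a non-exceptional piece that meets a component $H$ of $U'$ with $H \cap A = \emptyset$.
We show that $Q_Y$ is defined and is exposed against $A_2$.
Let $z$ be the first vertex of $Y \cap H$ under $\prec$.
Since $z \notin M$, it is not a pivot, so it has a $D$-parent in $H$.
Lemma~\ref{lem:align} and \eqref{eq:parents} give
\[
\pa_R(z) = \pa_D(z) = P_H \cup X \qquad \text{for some nonempty } X \subseteq H.
\]
If $\pi(z)$ were in $H$, it would lie outside $A_1$ and hence in $Y$, contrary to the choice of $z$.
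So $\pi(z)$, the $\prec$-last vertex of $P_H \cup X$, lies in $P_H$.
This means that $\pi(z) = p_H$ and $X \subseteq X_H$.
Since $p_H \notin Y$, the vertex $z$ is the top of $Y$, and $Q_Y = P_H \cup X$.
In $D$, all of $P_H$ precedes $X$.
Hence $\last_D(Q_Y) \in X \subseteq X_H \subseteq M \setminus A$, as required.

By Lemma~\ref{lem:guard}, such pieces cover at most $8N/t$ vertices.
Every vertex outside $A$ lies in a piece, so the total is at most $11N/t$.
\end{proof}

\subsection{The search algorithm}

\begin{algorithm}[htb]
\caption{Search with atomic interventions.}
\label{alg:atomic}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Essential graph $\cE(G^*)$ and number of rounds $r \ge 1$.
\Statex \textbf{Output}: $G^*$. The algorithm stops as soon as the residual graph is empty.
\State Let $s$ be the surplus of the initial residual graph.
\State Set $\bar{x} \gets \max\{n/s,4\}$, $\rho \gets \min\{r, \lceil \log \bar{x} \rceil\}$ and $t \gets \lceil 11 \bar{x}^{1/\rho} \rceil$.
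\For{$i = 1, \ldots, \rho-1$}
    \State Apply Lemma~\ref{lem:round} with parameter $t$ to the current residual graph, obtaining $A$.
    \State In round $i$, intervene atomically on every vertex of $A$.
\EndFor
\State In round $\rho$, intervene atomically on every vertex of the residual graph.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:atomic-upper}]
Algorithm~\ref{alg:atomic} uses $\rho \le r$ rounds, and its last round cuts every remaining edge.

\medskip\noindent\textbf{Number of interventions.}
The surplus never increases, by Lemma~\ref{lem:components}.
So each of the first $\rho-1$ rounds costs at most $9ts \le 108\, s\, \bar{x}^{1/\rho}$.
Such a round cuts every edge incident to $A$, so the new residual graph is disjoint from $A$.
By Lemma~\ref{lem:round}, the number of vertices drops by a factor of at least $t/11 \ge \bar{x}^{1/\rho}$.
The last round therefore costs at most $n/\bar{x}^{(\rho-1)/\rho} \le s\,\bar{x}^{1/\rho}$.
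The total is at most $108\, s\, \Phi_r(n/s)$, and $\nu_1 \le s \le 2\nu_1$ by Theorem~\ref{thm:verification}.

\medskip\noindent\textbf{Running time.}
There are $\cO(\log n)$ rounds.
Each computes an elimination forest, partitions it, and solves \eqref{eq:lp} for at most $n$ cliques, all in polynomial time.
\end{proof}

\paragraph{Atomic worst case}
The hard instance for Theorem~\ref{thm:atomic-lower} consists of $\nu$ disjoint copies of the path used in \cite{CS23}.
An algorithm may shift its effort between the copies adaptively, so we count transcripts for all copies together.
The proof is in Appendix~\ref{app:proofs}.

\paragraph{Bounded size interventions}
Simulating atomic interventions on $A$ in every round could cost a factor $\log k$, because the edges inside $A$ would have to be cut.
Lemma~\ref{lem:round} makes this unnecessary.
It is enough to cut the edges leaving $A$, which takes $\lceil |A|/k \rceil$ interventions, and to carry the vertices of $A$ into the next round.
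Some extra interventions in the penultimate round then make the final residual graph cheap to separate.
Appendix~\ref{app:details} gives the algorithm, and Appendix~\ref{app:proofs} proves Theorems~\ref{thm:bounded-upper} and~\ref{thm:bounded-lower}.

\section{Conclusion}
\label{sec:conclusion}

We have determined the worst case cost of $r$-adaptive causal graph discovery in terms of the number of nodes and the verification number.
This covers every $r \ge 1$ for atomic interventions and every $r \ge 2$ for bounded size interventions.

Two questions remain.
First, our algorithms solve linear programs, so we do not match the $\cO(n^{1+1/r}(n+m))$ running time of \cite{CS23} on graphs with $m$ edges, and we have not evaluated them experimentally.
A combinatorial construction for Lemma~\ref{lem:guard} would be useful.
Second, our bounds are optimal for each choice of the parameters, but a particular essential graph may be easier than the worst one with the same parameters.
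The question in \cite{CS23} of competing with the best $r$-adaptive strategy for the given graph is not settled here.

\begin{thebibliography}{SKDV15}

\bibitem[BP93]{BP93}
J.~R.~S. Blair and B.~Peyton.
An introduction to chordal graphs and clique trees.
In \emph{Graph Theory and Sparse Matrix Computation}, pages 1--29. Springer, 1993.

\bibitem[Cla95]{Cla95}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{Journal of the ACM}, 42(2):488--499, 1995.

\bibitem[CS23]{CS23}
D.~Choo and K.~Shiragur.
Adaptivity complexity for causal graph discovery.
In \emph{Uncertainty in Artificial Intelligence}, PMLR 216:391--402, 2023. arXiv:2306.05781.

\bibitem[CSB22]{CSB22}
D.~Choo, K.~Shiragur, and A.~Bhattacharyya.
Verification and search algorithms for causal DAGs.
In \emph{Advances in Neural Information Processing Systems} 35, 2022. arXiv:2206.15374.

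\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[GW01]{GW01}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization.
\emph{Discrete \& Computational Geometry}, 25:569--590, 2001.

\bibitem[HB12]{HB12}
A.~Hauser and P.~B\"uhlmann.
Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs.
\emph{Journal of Machine Learning Research}, 13:2409--2464, 2012.

\bibitem[HB14]{HB14}
A.~Hauser and P.~B\"uhlmann.
Two optimal strategies for active learning of causal models from interventional data.
\emph{International Journal of Approximate Reasoning}, 55(4):926--939, 2014.

\bibitem[HLV14]{HLV14}
H.~Hu, Z.~Li, and A.~Vetta.
Randomized experimental design for causal graph discovery.
In \emph{Advances in Neural Information Processing Systems} 27, pages 2339--2347, 2014.

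\bibitem[Kat66]{Kat66}
G.~Katona.
On separating systems of a finite set.
\emph{Journal of Combinatorial Theory}, 1(2):174--194, 1966.

\bibitem[KDV17]{KDV17}
M.~Kocaoglu, A.~G. Dimakis, and S.~Vishwanath.
Cost-optimal learning of causal graphs.
In \emph{International Conference on Machine Learning}, pages 1875--1884, 2017.

\bibitem[Liu90]{Liu90}
J.~W.~H. Liu.
The role of elimination trees in sparse factorization.
\emph{SIAM Journal on Matrix Analysis and Applications}, 11(1):134--172, 1990.

\bibitem[PSS22]{PSS22}
V.~Porwal, P.~Srivastava, and G.~Sinha.
Almost optimal universal lower bound for learning causal DAGs with atomic interventions.
In \emph{Artificial Intelligence and Statistics}, 2022. arXiv:2111.05070.

\bibitem[SKDV15]{SKDV15}
K.~Shanmugam, M.~Kocaoglu, A.~G. Dimakis, and S.~Vishwanath.
Learning causal graphs with small interventions.
In \emph{Advances in Neural Information Processing Systems} 28, 2015.

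\bibitem[SMG+20]{SMG20}
C.~Squires, S.~Magliacane, K.~Greenewald, D.~Katz, M.~Kocaoglu, and K.~Shanmugam.
Active structure learning of causal DAGs via directed clique trees.
In \emph{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem[WBL21]{WBL21}
M.~Wien\"obst, M.~Bannach, and M.~Li\'skiewicz.
Polynomial-time algorithms for counting and sampling Markov equivalent DAGs.
In \emph{AAAI Conference on Artificial Intelligence}, 2021. arXiv:2012.09679.

\end{thebibliography}

\appendix

\section{Deferred details}
\label{app:details}

\subsection{The separation oracle}

\begin{lemma}
\label{lem:separation}
Given a rational $y \in [0,1]^{V(U)}$, a marked orientation maximizing $\ell(y;D,M)$ in \eqref{eq:lp} can be found in polynomial time.
\end{lemma}
\begin{proof}
A \emph{region} is a component $Z$ of $U-K$, where $K$ is a maximal clique or is empty.
There are at most $N(N+1)$ regions.
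The set $\partial Z$ of neighbors of $Z$ outside $Z$ lies in $K$, so it is a clique.
A \emph{configuration} of $Z$ directs all edges between $\partial Z$ and $Z$ into $Z$, directs the edges inside $Z$ acyclically so that the family of each vertex of $Z$ is a clique, and selects a covered arc out of each pivot in $Z$.
A clique that meets $Z$ then has its last vertex in $Z$.
The \emph{value} of the configuration is the contribution of these cliques to $\ell$, where $M$ is the set of endpoints of the selected arcs.
Let $\val(Z)$ be the largest value.
The maximum we want is the sum of $\val(Z)$ over the components $Z$ of $U$.

We claim that the configurations of $Z$ are exactly those built as follows.
\begin{enumerate}
\item Choose a maximal clique $K$ with $\partial Z \subsetneq K \subseteq \partial Z \cup Z$.
\item Order $K \cap Z$, and select the arcs between consecutive vertices.
\item Choose a configuration of each component $Z'$ of $U[Z \setminus K]$.
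\end{enumerate}
Each such $Z'$ is a component of $U-K$, and hence a smaller region.
The construction gives a configuration, because the family of a vertex of $K \cap Z$ consists of $\partial Z$ and an initial segment of the chosen order.

Conversely, take a configuration and a vertex $z_1 \in Z$ with no parent in $Z$.
Order $\partial Z$ arbitrarily and apply Lemma~\ref{lem:basic}(c) in $U[Z \cup \partial Z]$.
A vertex of $\partial Z \setminus \pa(z_1)$ would be a descendant of $z_1$, which is impossible, so $\pa(z_1) = \partial Z$.
Follow the selected arcs $z_1 \to \dots \to z_j$ until a non-pivot $z_j$ is reached.
Then $K = \fa(z_j) = \partial Z \cup \{z_1, \ldots, z_j\}$ is a maximal clique.
No $z_i$ has a parent outside $K$, so the rest of the configuration splits as in step 3.
This proves the claim.

A clique meeting $Z$ either lies in $K$ or meets exactly one $Z'$.
All vertices of $K \cap Z$ are in $M$ if there are at least two of them, and otherwise none is.
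Ordering $K \cap Z$ by decreasing $y$ is optimal for all cliques inside $K$ at once.
Therefore
\[
\val(Z) = \max_K \Bigg( \mathbf{1}\big[|K \cap Z| \ge 2\big] \sum_{\substack{Q \in \cQ,\ Q \subseteq K\\ Q \cap Z \neq \emptyset}} w(Q) \max_{v \in Q \cap Z} (1-y_v) + \sum_{Z'} \val(Z') \Bigg),
\]
with $K$ and $Z'$ as above.
We evaluate this recurrence in order of increasing $|Z|$ and record the maximizers.
\end{proof}

\subsection{Algorithm for bounded size interventions}

To intervene on a set $X$ \emph{in groups} means to partition it into $\lceil |X|/k \rceil$ interventions of size at most $k$.
This cuts every edge between $X$ and its complement.
To \emph{isolate} $X$ means to cut every edge that has an endpoint in $X$.
The next lemma is a form of the usual labelling construction \cite{Kat66,SKDV15,KDV17}.

\begin{lemma}
\label{lem:labelling}
Let $c$ be a proper coloring of $U[X]$ by positive integers, let $a \ge 2$ be an integer, and let $d(v) = 1 + \lfloor \log_a c(v) \rfloor$.
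Then $X$ can be isolated with at most $\frac{1}{k} \sum_{v \in X} d(v) + a \max_{v \in X} d(v)$ interventions of size at most $k$.
\end{lemma}
\begin{proof}
Give the vertices outside $X$ color $0$, and write all colors in base $a$.
For each position and each nonzero digit, intervene in groups on the vertices that have this digit in this position.
There are at most $a \max_v d(v)$ such sets, and $v$ lies in at most $d(v)$ of them.
The endpoints of an edge meeting $X$ differ in some position, and one of them has a nonzero digit there.
\end{proof}

\begin{algorithm}[htb]
\caption{Search with bounded size interventions.}
\label{alg:bounded}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Essential graph $\cE(G^*)$, number of rounds $r \ge 2$, size bound $k$.
\Statex \textbf{Output}: $G^*$. The algorithm stops as soon as the residual graph is empty.
\State Let $s$ be the surplus of the initial residual graph, and set $\sigma \gets \max\{s,k\}$.
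\State Set $\bar{x} \gets \max\{n/\sigma,4\}$, $\rho \gets \min\{r, \lceil \log \bar{x} \rceil\}$ and $q \gets \lceil \bar{x}^{1/\rho} \rceil$.
\For{$i = 1, \ldots, \rho-1$}
    \State Apply Lemma~\ref{lem:round} with $t = 11q$ to the current residual graph, obtaining $A$.
    \State In round $i$, intervene on $A$ in groups. If $i = \rho-1$, add the \emph{preparation step} to this round.
\EndFor
\State In round $\rho$, perform the \emph{final step}.
\end{algorithmic}
\end{algorithm}

The deterministic and randomized versions of Algorithm~\ref{alg:bounded} differ only in the preparation and final steps.
We specify these steps in the proof of Theorem~\ref{thm:bounded-upper}.

\section{Deferred proofs}
\label{app:proofs}

Our hard instances are disjoint unions of paths and cliques, padded with isolated vertices.
The covered arcs of an oriented path are those at its source, and the covered arcs of an oriented clique join consecutive vertices.
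So the sources of the nontrivial paths and the even-numbered vertices of the cliques form a minimum vertex cover of the covered arcs, and this cover contains exactly one endpoint of each.
Intervening on it in groups is a verifying set by Theorem~\ref{thm:verification}.
Hence $\nu_k = \lceil \nu_1/k \rceil$ on these instances, where each nontrivial path contributes $1$ to $\nu_1$ and each clique of size $b$ contributes $\lfloor b/2 \rfloor$.

\begin{proof}[Proof of Theorem~\ref{thm:atomic-lower}]
We prove the bound $\Omega(\nu\, \Phi_r(n/(k\nu)))$ for interventions of any size $k$ with $n \ge 2k\nu$.
The theorem is the case $k=1$.
Take $s = k\nu$ disjoint paths with $m = \lfloor n/s \rfloor \ge 2$ vertices each.
There are $m^s$ DAGs, one for each choice of sources, and all have $\nu_k = \nu$.
If $m \le 3$, the trivial lower bound $\nu$ suffices, so assume $m \ge 4$.

Suppose that the interventions of one round have total size $\lambda$ and involve $a_j$ vertices of path $j$.
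The outcome is determined by the position of each source relative to these vertices.
So there are at most $\prod_j (2a_j+1) \le (1+2\lambda/s)^s$ outcomes.
By induction on $r$, the number of transcripts of a deterministic $r$-adaptive algorithm in which the interventions have total size at most $\Lambda$ is at most
\[
\max_{\lambda_1 + \dots + \lambda_r \le \Lambda} \ \prod_{i=1}^r \Big(1 + \frac{2\lambda_i}{s}\Big)^s \le \Big(1 + \frac{2\Lambda}{rs}\Big)^{rs}.
\]

Let $C$ be the average cost of the algorithm on a uniformly random DAG.
On at least half of the DAGs, the total size is at most $\Lambda = 2kC$.
Different DAGs must give different transcripts, so $(1+4C/(r\nu))^{rs} \ge m^s/2$.
With $x = m/2 \ge 2$, this gives
\[
C \ge \frac{\nu}{4} \cdot r \big(x^{1/r}-1\big).
\]
The quantity $r(x^{1/r}-1)$ is at least $r x^{1/r}/2$ when $r \le \log x$, and it is always at least $\ln x$.
So it is $\Omega(\Phi_r(x))$, and $x = \Theta(n/(k\nu))$.
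Averaging over the random choices extends the bound to randomized algorithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded-upper}]
We use Algorithm~\ref{alg:bounded}, in which $\rho \ge 2$ and $q \ge 2$.
Put $\mu = \sigma/k \ge 1$.
By Theorem~\ref{thm:verification}, $\mu/2 \le \nu_k \le 3\mu$, and hence $\rho q \mu = \cO(\nu_k \Phi_r(n/(k\nu_k)))$.

\medskip\noindent\textbf{The main loop.}
In each round $|A| \le 99q\sigma$, so the groups cost $\cO(\rho q\mu)$ over all rounds.
Let $N_i$ be the number of vertices of the residual graph after round $i$.
Every new component lies inside $A$ or is disjoint from it, whether or not the preparation step is added.
So Lemma~\ref{lem:round} gives $N_i \le N_{i-1}/q + 99q\sigma$, and therefore $N_i \le n/q^i + 198q\sigma$.

From now on, let $U$ and $U'$ be the residual graphs before and after round $\rho-1$.
Since $n \le q^{\rho}\sigma$,
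\[
N := |V(U)| \le 100 q^2 \sigma \qquad \text{and} \qquad |V(U')| \le 199 q \sigma .
\]
Let $R$ be a reference orientation of $U$ with order $\prec$, and put $b = q^4$.
We use two consequences of Lemma~\ref{lem:labelling}.
\begin{enumerate}
\item[(i)] Any set of $\cO(\sigma)$ vertices can be isolated at cost $\cO(\mu + \mu \log k / \log (2\mu))$.
Use distinct colors and base $\lceil 2\mu \rceil$.
\item[(ii)] Any subset of $V(U')$ that is properly colored with colors $1, \ldots, b$ can be isolated at cost $\cO(q\mu)$.
Use base $q$, so that each color has at most five digits.
\end{enumerate}

\medskip\noindent\textbf{Deterministic preparation step.}
For each vertex of $U$ with at least $b$ parents in $R$, call its last $b$ parents under $\prec$ its \emph{window}.
Sample each vertex independently with probability $q^{-2}$, and add one vertex from each window that is missed.
The expected size of the result is at most $N(q^{-2} + e^{-q^2}) \le 2N/q^2 \le 200\sigma$.
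The method of conditional expectations therefore finds a set $A'$ of size at most $200\sigma$ that meets every window.
We isolate $A'$ using (i), so that $A' \cap V(U') = \emptyset$.

\medskip\noindent\textbf{Deterministic final step.}
Compute $(D,M)$ from Lemma~\ref{lem:align}.
Let $H$ be a component of $U'$ and let $v \in H \setminus M$.
Then $\pa_R(v) \subseteq P_H \cup H$, and all of $H \setminus M$ comes after $P_H$ under $\prec$.
If $v$ had $b$ or more $R$-parents in $H \setminus M$, its window would thus lie in $H$ and miss $A'$, which is impossible.
So greedy coloring of $U'-M$ along $\prec$ uses at most $b$ colors.
We isolate $V(U') \setminus M$ using (ii) and $V(U') \cap M$ using (i).
This cuts all remaining edges and proves \eqref{eq:det}.

\medskip\noindent\textbf{Randomized preparation step.}
Let $A'$ contain each vertex of $U$ independently with probability $\theta = q^{-2}$, and intervene on $A'$ in groups.
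The expected cost is $\cO(\mu)$.
Every component of $U'$ lies inside $A'$ or is disjoint from it.

Let $D^*$ be the true orientation of $U$.
Let $g(v)$ be the number of $D^*$-parents of $v$ in its component of $U'$, with $g(v)=0$ for $v \notin V(U')$.
By \eqref{eq:parents}, these are the last $g(v)$ vertices of the clique $\pa_{D^*}(v)$ in the order of $D^*$.
If $g(v) \ge j \ge 1$, then $v$ and its last $j$ parents are all in $A'$ or all outside it.
These $j+1$ vertices do not depend on $A'$, and $\theta \le 1/2$, so
\begin{equation}
\label{eq:tail}
\Pr[g(v) \ge j] \le \theta^{j+1} + (1-\theta)^{j+1} \le (1-q^{-2})^j .
\end{equation}

\medskip\noindent\textbf{Randomized final step.}
All orientations of $U'$ have the same multiset of in-degrees.
Indeed, $\sum_v \binom{\text{in-degree of } v}{j}$ is the number of cliques of size $j+1$, and these sums determine the multiset.
Color $U'$ greedily along $\prec$.
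Each color is at most one more than the in-degree of its vertex in the restriction of $R$ to $U'$.
So, up to a permutation of the vertices, the colors are bounded by the numbers $g(v)+1$.

We isolate the vertices of color at most $b$ using (ii), and the others using Lemma~\ref{lem:labelling} with base $2$.
By \eqref{eq:tail}, the expected total number of binary digits of the colors above $b$ is at most
\[
2 \sum_v \mathbb{E}\big[ g(v) \cdot \mathbf{1}[g(v) \ge b] \big] \le 2N (q^4+q^2) e^{-q^2} = \cO(\sigma).
\]
A union bound in \eqref{eq:tail} gives $\mathbb{E}[\max_v g(v)] = \cO(q^2 \log (2N))$.
By Jensen's inequality and $N \le 100q^2\mu k$, the expected largest number of digits is $\cO(\log(q\mu) + \log\log(4k))$.
The final step thus cuts all remaining edges at expected cost $\cO(q\mu + \log\log(4k))$, which proves \eqref{eq:rand}.

\medskip\noindent\textbf{Running time.}
Besides Lemmas~\ref{lem:round} and~\ref{lem:align}, the algorithms use only conditional expectations, greedy coloring and Lemma~\ref{lem:labelling}.
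All of these take polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded-lower}]
It suffices to give an instance for each summand and to take the harder of the two instances.
The first summand of both bounds was handled in the proof of Theorem~\ref{thm:atomic-lower}.
The remaining bounds hold for any number of rounds.

\medskip\noindent\textbf{Deterministic algorithms} (following \cite{SKDV15,Kat66}).
Take a clique on $m = 2k\nu$ vertices, for which $\nu_k = \nu$.
An adversary maintains an ordered partition of the clique, initially with one class.
Given an intervention $S$, it splits each class into the part inside $S$ followed by the part outside $S$, and orients the cut edges accordingly.
Every total order refining the final partition is consistent with its answers.
So the algorithm can finish only when all vertices have different membership vectors with respect to its $C$ interventions.

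For a uniformly random vertex, each coordinate of this vector equals $1$ with probability at most $k/m \le 1/2$, and so has entropy at most $(k/m)\log(em/k)$.
The whole vector has entropy $\log m$.
Hence
\[
C \ge \frac{2\nu \log (2k\nu)}{\log (2e\nu)} = \Omega\Big(\frac{\nu \log k}{\log (2\nu)}\Big).
\]

\medskip\noindent\textbf{Randomized algorithms} (compare \cite{HLV14}).
We may assume $k \ge 2$.
Let $b \ge 2$ be the largest integer with $b \cdot b! \le 2k$, so that $\log b = \Omega(\log\log(4k))$.
Take $b!$ disjoint cliques of size $b$ and $(\nu-1)k$ further disjoint edges.
This graph has at most $2k\nu$ vertices and has $\nu_k = \nu$.
Orient its components independently and uniformly at random, and allow interventions of any size.

Let $j = \lceil \log b \rceil - 1$.
Since $2^j < b$, the adversary above shows that any deterministic strategy with $j$ interventions fails on at least one of the $b!$ orders of a single clique.
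Its success probability on that clique is thus at most $1-1/b!$.
The restrictions of an intervention to different cliques can be chosen freely, and the orientations of the cliques remain independent given any transcript.
By induction on the number of interventions left, the best probability of orienting all cliques is therefore the product of the best probabilities for the individual cliques.
It is at most $(1-1/b!)^{b!} \le 1/e$.
So every algorithm has expected cost at least $(1-1/e)\log b$ on this distribution, and hence on some DAG.
\end{proof}

\end{document}
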